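# DIMENSION-FREE ERROR BOUNDS FOR KURTOSIS-BASED ICA WITH SYMMETRIC ORTHOGONALIZATION IN UNDERDETERMINED AND NOISY MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze kurtosis maximization with symmetric orthogonalization when perfect separation is impossible. There may be more sources than sensors, Gaussian noise, and an independent $m$-dimensional interference of arbitrary distribution with finite fourth moments. Cumulants are exact, and the source kurtoses are positive with a bounded ratio. For every mixing matrix, we prove that the total separation error at every local maximum is $O((1+m+\mathcal E_*)^3)$, where $\mathcal E_*$ is the error of the best orthogonal separator of the whitened data. The constant depends only on the kurtosis ratio, and this dependence cannot be removed. In particular, without noise, a fixed number of extra sources spoils only a bounded number of outputs, however large the system is. For Gaussian random mixing and weak noise, we show that a small constant fraction of extra sources is tolerated. The results apply to the stable, nonsingular stationary points of symmetric FastICA, and to the limit of small-step gradient ascent from almost every start.

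**Index Terms**— Independent Component Analysis, Underdetermined Mixtures, Symmetric Orthogonalization, Fixed Point Algorithms, Error Accumulation

## 1. INTRODUCTION

A standard reason to extract all sources simultaneously in Independent Component Analysis (ICA) is that deflation passes errors from one stage to the next. Starting from this consideration, Erdogan [1] characterized the stationary points of the gradient ascent and fixed point [2] algorithms with symmetric orthogonalization, and proved monotonicity for convex contrasts. His analysis, like that of Oja [3], concerns noiseless mixtures with at least as many sensors as sources. In that model, with equal kurtoses, Zhai et al. [4] conjectured that every local maximum of the kurtosis contrast separates perfectly. Boumal [5] and Jin [6] proved this.

These results do not say whether the symmetric approach keeps an error contained. Orthogonality couples all the outputs, so a single extra source might spoil them all. A perturbation argument cannot decide the matter. The exact model has false critical points whose curvature is inversely proportional to the dimension, whereas one extra source changes the cumulant tensor by an amount of order one.

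The closest guarantees outside the exact model concern one output at a time. Ge and Ma [7] and Qu et al. [8] study fourth-power maximization on the sphere for random or incoherent overcomplete systems. Mu et al. [9] control deflation under tensor perturbations that shrink with the dimension. Other algorithms identify strongly underdetermined or noisy mixtures [10, 11, 12], but they do not describe the symmetric iteration.

In this article, we bound the error at all local maxima, for arbitrary mixing and independently of the dimension, when the kurtoses are positive and comparable (Theorem 2). An example shows that, without comparability, one extra source can spoil all outputs but one. For incoherent mixing and weak noise, we allow an excess of sources proportional to the dimension (Theorems 3 and 4).

We start from the rank-two ascent direction of [6]. The main new ingredient is a self-bounding inequality for the $2/3$ powers of the eigenvalues of the symmetric multiplier matrix of [1]. All results use exact cumulants. The constants are far from practical, and we do not know whether the exponent three is optimal.

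## 2. ICA (BSS) SETUP

The $q$ sensors observe

$$y=Hs+H_0v+n, \tag{1}$$

where $s,v,n$ have zero mean and are mutually independent, and

- $s$ consists of $p$ independent unit-variance sources with kurtoses $\kappa_j>0$, and $R=\max_j\kappa_j/\min_j\kappa_j$;
- $v\in\mathbb R^m$ is any interference with finite fourth moments;
- $n$ is Gaussian with any covariance, and the covariance of $y$ is invertible.

We allow $p>q$. Sources that depend on one another, or whose kurtoses are negative or extreme, can be counted as part of $v$.

Let $x=W_{pre}y$ be white, and let $z=\Theta x$ with $\Theta\in\mathbb R^{q\times q}$ orthogonal. The mapping from sources to outputs is the $q\times p$ contraction

$$G=\Theta C,\qquad C=W_{pre}H .$$

By additivity of fourth cumulants, the contrast is

$$\mathcal J(\Theta)=\sum_i \mathrm{kurt}(z_i)=\sum_{i,j}\kappa_jG_{ij}^4+\Psi(\Theta W_{pre}H_0) \tag{2}$$

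for a polynomial $\Psi$. With $\mathcal M_O(X)=(XX^T)^{-1/2}X$, the two algorithms of [1] are

$$\Theta\leftarrow\mathcal M_O(\Theta+\mu\nabla\mathcal J(\Theta)),\qquad \Theta\leftarrow\mathcal M_O(\nabla\mathcal J(\Theta)). \tag{3}$$

The first is gradient ascent. The second is symmetric FastICA with the cubic nonlinearity.

To measure separation, pair some outputs with distinct sources. A pair costs its mean square error up to sign, which is $2-2|G_{ij}|$. Each unpaired output or source costs one. The best pairing $\pi$ gives the total error

$$\mathcal E(\Theta)=p+q-2\max_\pi\sum_{(i,j)\in\pi}|G_{ij}|,\qquad \mathcal E_*=\min_\Theta\mathcal E(\Theta).$$

We call an entry *dominant* if $G_{ij}^2>1/2$, and *minor* otherwise. Each row or column has at most one dominant entry. If it has one, the corresponding output or source is *separated*.

The departure from the exact model is measured by

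$$\rho=\mathrm{Tr}(I-CC^T)+\mathrm{Tr}(I-C^TC),\qquad r=1+m+\rho .$$

If $\sigma_k$ are the $\min(p,q)$ singular values of $C$, then $\rho=|p-q|+2\sum(1-\sigma_k^2)$. The sum over any pairing is at most $\sum\sigma_k$, so $\mathcal E_*\ge|p-q|+2\sum(1-\sigma_k)$. Hence

$$|p-q|\le\rho\le2\mathcal E_* . \tag{4}$$

If $n=0$, then $I-CC^T$ has rank at most $m$, and therefore $\rho\le p-q+2m$.

Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $c$ is an absolute constant that may change from line to line.

## 3. CONVERGENCE PROPERTIES FOR UNDERDETERMINED AND NOISY MIXTURES

We first relate the limits of the algorithms to second-order optimality. We then bound the error at every point that satisfies this condition.

### 3.1. Limit Points of the Algorithms

Call $\Theta$ a *second-order point* if, for every skew-symmetric $\Omega$, the function $t\mapsto\mathcal J(e^{t\Omega}\Theta)$ has zero first derivative and nonpositive second derivative at $t=0$. Every local maximum is such a point. The following link with (3) uses standard arguments.

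**Theorem 1.** *(a) If either update in (3) maps $\Theta$ to itself, the argument of $\mathcal M_O$ is invertible there, and $\Theta$ is Lyapunov stable, then $\Theta$ is a second-order point.*

*(b) For each mixture and every sufficiently small constant $\mu>0$, gradient ascent converges from almost every start to a second-order point.*

**Proof:** Both updates have the form $\mathcal M_O(\nabla\Phi)$, with $\Phi=\frac12\|\Theta\|_F^2+\mu\mathcal J$ or $\Phi=\mathcal J$. At the stationary point, $S_0=\nabla\Phi\,\Theta^T$ is symmetric positive definite [1]. Thus the first derivative of $\Phi(e^{t\Omega}\Theta)$ vanishes. The second derivative is $h(\Omega)-\ell(\Omega)$, where

$$h(\Omega)=\nabla^2\Phi[\Omega\Theta,\Omega\Theta],\qquad \ell(\Omega)=\mathrm{Tr}(S_0\Omega^T\Omega).$$

To first order, $\mathcal M_O(S_0+X)=I+\Omega'$ with $S_0\Omega'+\Omega'S_0=X-X^T$. The derivative of the update is therefore the operator representing $h$ in the inner product defined by $\ell$. If $h(\Omega)>\ell(\Omega)$ for some $\Omega$, this operator has an eigenvalue above one and the point is unstable. This proves (a).

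For small $\mu$, the update is a local diffeomorphism, and $\Phi$ is $\frac12$-strongly convex on the operator-norm unit ball. The next iterate $\Theta'$ maximizes $\langle\nabla\Phi(\Theta),\cdot\rangle$, so

$$\Phi(\Theta')-\Phi(\Theta)\ge\tfrac14\|\Theta'-\Theta\|_F^2 .$$

Since $\nabla\Phi(\Theta)\Theta'^T$ is symmetric, the Riemannian gradient at $\Theta$ is bounded by a constant times $\|\Theta'-\Theta\|_F$. The increase is thus at least a constant times the gradient norm times the step length, and the step vanishes at critical points. For an analytic function on a compact analytic manifold, these properties imply convergence by the Łojasiewicz inequality [13].

For a local diffeomorphism, the starts that converge to fixed points with an eigenvalue of modulus above one form a null set [14]. Together with the computation for (a), this proves (b). □

From now on, $\Theta$ is a second-order point, and $\mathcal J$ is scaled so that $1/R\le\kappa_j\le1$. Write

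$$g_j=Ge_j,\qquad P_{ij}=G_{ij}^2,\qquad W_{ij}=\kappa_jP_{ij},\qquad A_{ij}=\kappa_jG_{ij}^3 .$$

The absolute row and column sums of $A$ are at most one, so $\|A\|\le1$.

Let $V$ be any subspace orthogonal to the range of $\Theta W_{pre}H_0$, and let $\Pi$ be its orthogonal projector. Rotations of $V$ leave the last term of (2) unchanged. Differentiating the other term shows that $S=\Pi AG^T\Pi$ is symmetric and that

$$3\sum_{i,j}W_{ij}(\Omega G)_{ij}^2\le\mathrm{Tr}(S\Omega^T\Omega)\quad\text{for all skew }\Omega=\Pi\Omega\Pi . \tag{5}$$

Apply (5) to a rotation in the plane of two eigenvectors. It shows that any two eigenvalues of $S$ on $V$ have a nonnegative sum. In particular, at most one is negative.

### 3.2. Arbitrary Mixing Matrices

**Theorem 2.** *In the model (1), every second-order point has at most $cR^{14}r^3$ unseparated outputs and sources, and its dominant entries satisfy*

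$$L:=\sum_{\mathrm{dominant}}(1-G_{ij}^2)\le cR^3r .$$

*Consequently,*

$$\mathcal E(\Theta)\le cR^{14}(1+m+\mathcal E_*)^3 . \tag{6}$$

For example, with $p>q$ and neither noise nor interference, at most $cR^{14}(p-q)^3$ sources are missed, whatever the mixing matrix.

**Proof:** Start with the orthogonal complement of the range of $\Theta W_{pre}H_0$, and remove the eigenvector with negative eigenvalue if there is one. This gives a subspace $V$ of codimension at most $m+1$ on which (5) holds with $S\succeq0$.

*Step 1: an inequality for each entry.* Put

$$N=I-G^TG,\qquad Z=AG^T-S,\qquad Y=A-SG=AN+ZG .$$

Since $Z=(I-\Pi)AG^T+\Pi AG^T(I-\Pi)$, both $Z$ and $Y$ have nuclear norm at most $2r$. Both have operator norm at most $2$. Define

$$\begin{aligned}\delta_{ij}={}&\|(I-\Pi)e_i\|^2+|Z_{ii}|+\|Z^Te_i\|^2\\&+\|(I-\Pi)g_j\|^2+N_{jj}+|(G^TY)_{jj}|+\|Ye_j\|^2+|G_{ij}Y_{ij}| .\end{aligned}$$

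The first three terms sum over $i$ to at most $cr$, and the next four sum over $j$ to at most $cr$. Moreover, $\sum|G_{ij}|^3|Y_{ij}|\le\|Y\|_*$, because any matrix with entries $\pm|G_{ij}|^3$ is a contraction. The row and column sums of $P$ are at most one, so

$$\sum_{i,j}P_{ij}\delta_{ij}\le cr . \tag{7}$$

Fix $(i,j)$, and let

$$\chi_{ij}=\sum_{l\ne j}\kappa_lP_{il}^2+\kappa_j\sum_{k\ne i}P_{kj}^2 .$$

Take the direction $\Omega_0=e_ig_j^T-g_je_i^T$ of [6], and use $\Omega=\Pi\Omega_0\Pi$ in (5).

The matrix $X_0=e_ie_j^T-g_je_i^TG$ satisfies

$$\|\Omega G-X_0\|_F\le\|\Omega-\Omega_0\|_F+\|Ne_j\|\le5\sqrt{\delta_{ij}} .$$

Keeping only row $i$ and column $j$ gives

$$\sum_{k,l}W_{kl}(X_0)_{kl}^2\ge W_{ij}(1-P_{ij})^2+P_{ij}\chi_{ij}.$$

Since $(a+b)^2\ge\frac56a^2-5b^2$ and $W_{kl}\le1$, the left side of (5) is at least $\frac52$ times this lower bound, minus $c\delta_{ij}$.

On the right side, $S=\Pi S\Pi\succeq0$ and $Sg_j=(A-Y)e_j$ give

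$$\begin{aligned}\mathrm{Tr}(S\Omega^T\Omega)&\le\mathrm{Tr}(S\Omega_0^T\Omega_0)\\&=\|g_j\|^2S_{ii}+g_j^TSg_j-2G_{ij}e_i^TSg_j\le\chi_{ij}+2\delta_{ij}.\end{aligned}$$

We conclude that

$$\tfrac52W_{ij}(1-P_{ij})^2\le\left(1-\tfrac52P_{ij}\right)\chi_{ij}+c\delta_{ij}. \tag{8}$$

*Step 2: dominant and minor entries.* For a dominant entry, (8) gives

$$(1-P_{ij})^2\le cR\delta_{ij}. \tag{9}$$

Put $w=e_i-\mathrm{sign}(G_{ij})g_j$. The identities $Sg_j=(A-Y)e_j$ and $Se_i=(GA^T-Z^T)e_i$ imply

$$\big\|Sw+|A_{ij}|w\big\|\le2(1-P_{ij})^{3/2}+2\sqrt{\delta_{ij}} .$$

As $S\succeq0$, the left side is at least $|A_{ij}|\|w\|\ge\|w\|/(3R)$. Also,

$$\|w\|^2=2-2|G_{ij}|-N_{jj}\ge1-P_{ij}-\delta_{ij}.$$

With (9), these estimates yield $1-P_{ij}\le cR^3\delta_{ij}$. Summing and using (7) proves $L\le cR^3r$.

For a minor entry, $1-\frac52P_{ij}\le(1-P_{ij})^2$ and $(1-P_{ij})^2\ge\frac14$. Hence (8) gives

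$$\tfrac52W_{ij}\le\chi_{ij}+c\delta_{ij}.$$

Multiply by $P_{ij}$, sum over the minor entries, and write $F=\sum_{\mathrm{minor}}\kappa_jP_{ij}^2$. In the row part of $\chi_{ij}$, rows without a dominant entry contribute at most $F$, and the other rows contribute at most $L$. The same holds for columns. Thus $\frac52F\le2F+2L+cr$, and

$$F\le cR^3r . \tag{10}$$

This does not yet limit the number of unseparated outputs, since a thoroughly mixed block of any size can have bounded $F$. The remaining steps exclude a large block of this kind.

*Step 3: the unseparated block.* Let $U$ and $U'$ be the rows and columns without a dominant entry. Put $d=|U|$, so that $|U'|=d+p-q\le d+r$.

Let $V'$ consist of the vectors in $V$ that are supported on $U$, and let $\Pi'$ be its projector. Then (5) holds on $V'$ with $S'=\Pi'S\Pi'\succeq0$. We have

$$\sum_{i\in U}\|\Pi'e_i\|^2=\dim V'\ge d-m-1,$$

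$$\sum_{j\in U'}\|\Pi'g_j\|^2\ge\mathrm{Tr}(\Pi'GG^T)-L\ge d-r-L .$$

Fix $\eta=10^{-4}$ and $\tau=10^{-20}$. Call a row $i\in U$ *good* if $\|\Pi'e_i\|^2\ge1-\tau$ and $\max_jP_{ij}\le\tau$. Define good columns in $U'$ in the same way, using $\Pi'g_j$. By the last two displays and (10), the number $B$ of rows in $U$ and columns in $U'$ that are not good satisfies

$$B\le cR^4r . \tag{11}$$

Let $u_k$ be an orthonormal eigenbasis of $S'$ on $V'$, with eigenvalues $\lambda_k$. Set $T=\sum_k\lambda_k^{2/3}$. For good rows and columns, define $a_i,b_j\ge0$ by

$$a_i^{2/3}=\frac{\sum_k\lambda_k^{2/3}\langle e_i,u_k\rangle^2}{\|\Pi'e_i\|^2},\qquad b_j^{2/3}=\frac{\sum_k\lambda_k^{2/3}\langle g_j,u_k\rangle^2}{\|\Pi'g_j\|^2}.$$

Since $G$ is a contraction,

$$\sum_ia_i^{2/3}+\sum_jb_j^{2/3}\le\frac{2T}{1-\tau}. \tag{12}$$

*Step 4: a scalar inequality.* For a bounded random variable $X\ge0$ and a number $b>0$, we claim that

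$$E\frac1{X+b}\ge\frac{35}{36}\cdot\frac1{(EX^{2/3})^{3/2}+b}. \tag{13}$$

By scaling, take $b=1$. Let $\phi(u)=(1+u^{3/2}/2)^{-1}$. Let $\psi(u)=1-u/3$ on $[0,1]$, and $\psi=\phi$ on $[1,\infty)$. The function $\psi$ is convex, because $\phi(1)=\frac23$, $\phi'(1)=-\frac13$, and

$$\phi''(u)=\tfrac38u^{-1/2}\phi(u)^3\left(\tfrac52u^{3/2}-1\right).$$

For $0\le t\le1$,

$$\frac{\psi(t^2)}{\phi(t^2)}=1-\frac{t^2(1-t)^2(2+t)}6\in\left[\frac{35}{36},1\right],$$

since $2t^2(1-t)^2\le\frac18$ and $t^3(1-t)^2\le\frac{108}{3125}<\frac1{24}$. Jensen's inequality for $\psi((2X)^{2/3})$ now proves (13).

*Step 5: entries in good rows and columns.* Fix a good row $i$ and a good column $j$. Write $x_k=\langle e_i,u_k\rangle$, $y_k=\langle g_j,u_k\rangle$ and $\omega=\max(a_i,b_j)$. For $\xi>0$, put

$$\Lambda(\xi)=\sum_{k<l}\frac{(x_ky_l-x_ly_k)^2}{\lambda_k+\lambda_l+\xi}.$$

In the basis $u_k$, choose $\Omega_{kl}=(x_ky_l-x_ly_k)/(\lambda_k+\lambda_l+\xi)$. Then $(\Omega G)_{ij}=\Lambda(\xi)$ and $\mathrm{Tr}(S'\Omega^T\Omega)\le\Lambda(\xi)$. Keeping one term on the left of (5), we obtain

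$$3W_{ij}\Lambda(\xi)\le1 . \tag{14}$$

We first derive a crude bound. Let $Q$ project onto the $u_k$ with $\lambda_k\le8\omega$. Markov's inequality shows that $\|Qe_i\|^2$ and $\|Qg_j\|^2$ are at least $\frac34(1-\tau)$. This also holds when $\omega=0$. It follows that

$$|\langle Qe_i,Qg_j\rangle|=|G_{ij}-\langle(I-Q)e_i,(I-Q)g_j\rangle|\le\sqrt\tau+\tfrac14+\tau .$$

The Gram determinant of $Qe_i$ and $Qg_j$ therefore exceeds $\frac13$. Hence $3\Lambda(\xi)\ge1/(16\omega+\xi)$, and letting $\xi\to0$ in (14) gives

$$W_{ij}\le16\max(a_i,b_j). \tag{15}$$

Most entries satisfy a better bound. Assume $\omega>0$ and expand the square in $\Lambda$:

$$\Lambda(\xi)=\sum_{k,l}\frac{x_k^2y_l^2}{\lambda_k+\lambda_l+\xi}-\Gamma_{ij}(\xi),\qquad \Gamma_{ij}(\xi)=\int_0^\infty e^{-\xi t}\Big(\sum_ke^{-t\lambda_k}x_ky_k\Big)^2dt .$$

The inner sum is the $(i,j)$ entry of the contraction $\sum_ke^{-t\lambda_k}u_ku_k^TG$. Thus all row and column sums of $\Gamma(\xi)$ are at most $1/\xi$.

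Say that row $i$ *owns* the entry if $a_i\ge b_j$, and that column $j$ owns it otherwise. Call the entry *exceptional* if $\Gamma_{ij}(\eta\omega)>\eta/\omega$. Entries with the same owner have the same $\omega$, so each row or column owns at most $\eta^{-2}$ exceptional entries.

For an entry that is not exceptional, apply (13) to the sum over $k$ and then to the sum over $l$. Since $\frac12(a_i+b_j)\le\omega\le a_i+b_j$,

$$3\Lambda(\eta\omega)\ge\frac3{a_i+b_j}\left[\frac{(1-\tau)^2(35/36)^2}{1+\eta}-2\eta\right]\ge\frac{2.834}{a_i+b_j}.$$

By (14), such an entry satisfies

$$W_{ij}\le(a_i+b_j)/2.834 . \tag{16}$$

*Step 6: the self-bounding inequality.* Let $A_U$ consist of the rows of $A$ in $U$. We write it as a sum of pieces, each supported on a single row or a single column.

- Consider the entries in good rows and good columns. Those with $\omega=0$ vanish by (15). Give each exceptional entry to its owner. Split every other entry between row $i$ and column $j$ in the proportion $a_i:b_j$. Since $|A_{ij}|=W_{ij}|G_{ij}|$, the piece of row $i$ has norm at most
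$$a_i/2.834+16a_i\sqrt\tau/\eta\le a_i/2.83 .$$
Likewise, the piece of column $j$ has norm at most $b_j/2.83$.
- A column outside $U'$, with dominant entry $(i,j)$, gives a piece of norm at most $(1-P_{ij})^{3/2}$.
- The remaining entries form at most $B$ pieces, each of norm at most one.

The sum of the $2/3$ powers of the singular values is subadditive under matrix addition [15]. The singular values of $S'=\Pi'AG^T\Pi'$ are bounded by those of $A_U$. Therefore (12) gives

$$T\le\theta T+L+B,\qquad\theta=\frac{2}{(1-\tau)\,2.83^{2/3}}.$$

Here $\theta<1$, since $2.83>2^{3/2}=2.8284\ldots$ and $\tau=10^{-20}$. By (11),

$$T\le cR^4r . \tag{17}$$

*Step 7: counting.* We may assume $d\ge4(r+L+B)$, since otherwise the required bound on $d$ already holds. The entries $P_{ij}$ of the block $U\times U'$ sum to at least $d-r-L$.

Delete the $B$ rows and columns that are not good. Delete also those for which $a_i^{2/3}$ or $b_j^{2/3}$ exceeds $9T/d$; by (12), there are at most $d/4$ of them. Each deletion lowers the sum by at most one.

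At most $2d^2$ entries remain, and their sum is at least $d/2$. One of them has $P_{ij}\ge1/(4d)$, and (15) gives

$$\frac1{4Rd}\le16\left(\frac{9T}d\right)^{3/2}.$$

Hence $d\le cR^2T^3\le cR^{14}r^3$ by (17). The same bound holds for $|U'|\le d+r$.

Finally, pairing along the dominant entries gives $\mathcal E(\Theta)\le|U|+|U'|+2L$. With (4), this proves (6). □

### 3.3. The Role of the Kurtosis Ratio

Theorem 2 has no counterpart that is uniform in $R$, even for global maxima and one extra source.

**Example:** Let $p=q+1$, with neither noise nor interference. Let the kernel of $C$ be spanned by the positive unit vector $u$ with

$$u_j^2=\tfrac35\left(\tfrac25\right)^{j-1}\quad(j\le q),\qquad u_p^2=\left(\tfrac25\right)^q .$$

The feasible matrices $G$ are those with orthonormal rows orthogonal to $u$. One of them consists of the last $q$ rows of the reflection $I-(u+e_1)(u+e_1)^T/(1+u_1)$. It shows that

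$$\mathcal E_*\le1+2\sum_{j\ge2}u_j^2<2 .$$

Now take $\kappa_j=t^{-j}$. Let $G_t$ be a global maximizer, and let $G_\infty$ be any limit point as $t\to\infty$. We claim that $G_\infty$ is upper triangular after a permutation of its rows.

Suppose that its first $j-1$ columns are supported on the first $j-1$ rows, where $j\le q$. These columns are independent because $u_p\ne0$. Any orthogonal transformation of the other rows is therefore a limit of orthogonal transformations fixing the first $j-1$ columns of $G_t$. Compare contrast values, divide by $\kappa_j$, and pass to the limit. The part of column $j$ in the other rows must have maximal $\ell_4$ norm for its length, so it is supported on one row. This proves the claim by induction.

Triangularity and orthogonality to $u$ determine row $i$ up to sign:

$$\sqrt{2/5}\,e_i-\sqrt{3/5}\;u_{>i}/\|u_{>i}\| ,$$

where $u_{>i}$ retains the coordinates after $i$. For $i<q$, all squared entries of this row are at most $2/5$. Thus, for every $q$ and all sufficiently large $t$, every global maximum leaves $q-1$ outputs unseparated, although $\mathcal E_*<2$.

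### 3.4. Special Case of Incoherent Mixing

Theorem 2 is informative when $r$ is small compared with $q^{1/3}$. A much larger excess of sources is tolerated if the kernel of $H$ is spread over the coordinates.

**Theorem 3.** *For all $R\ge1$ and $\gamma,\varepsilon>0$, there is a $\beta>0$ with the following property. Suppose that $m=0$, the kurtosis ratio is at most $R$, $H$ has rank $q$, and $\mathrm{Cov}(n)\preceq\beta HH^T$. Suppose also that, for an integer $k\ge4$, every $w\in\ker H$ satisfies*

$$\max_jw_j^2\le\beta\|w\|^2,\qquad\sum_{j\in J}w_j^2\ge\gamma\|w\|^2\quad\text{whenever }|J|\ge k . \tag{18}$$

*Then, at every second-order point, fewer than $k$ outputs are unseparated, and every dominant entry has $G_{ij}^2\ge1-\varepsilon$.*

**Proof:** We write $o(1)$ for a quantity bounded by a function of $\beta,R,\gamma$ alone that tends to zero with $\beta$. The assumptions give $GG^T\succeq(1-\beta)I$ and $N_{jj}\le2\beta$, where $N=I-G^TG$.

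Take $V=\mathbb R^q$, so that $S=AG^T$. Repeat Step 1 with $\Omega=\Omega_0$. Both $\Omega_0G-X_0$ and $Sg_j-Ae_j$ have Frobenius norm at most $\|Ne_j\|=o(1)$. Without using positivity of $S$, we obtain

$$3W_{ij}(1-P_{ij})^2\le(1-3P_{ij})\chi_{ij}+o(1).$$

Hence dominant entries have $P_{ij}=1-o(1)$, which is the second assertion. Minor entries satisfy $3W_{ij}\le\chi_{ij}+o(1)$.

Consider the minor entry with the largest $W_{ij}$. If its row or column contains a dominant entry, then $W_{ij}=o(1)$. Otherwise $\chi_{ij}\le2W_{ij}$, and again $W_{ij}=o(1)$. Thus all minor entries are $o(1)$.

Define $U,U',d$ as before, and suppose that $d\ge k$. Let $M,M'$ be the complements of $U,U'$. A single subscript on a matrix selects rows.

Order $M$ and $M'$ so that the dominant entries of $A$ form a diagonal matrix $D$, with $\|D^{-1}\|\le3R$. Let $A^\circ$ be $A$ with these entries set to zero. Its absolute row and column sums are $o(1)$, so its submatrices have $\ell_2$ and $\ell_4$ operator norms $o(1)$. Symmetry of $AG^T$ gives

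$$D\,G_{UM'}^T=G_MA_U^T-A^\circ_MG_U^T .$$

Here $A_U=A_U^\circ$. For $i\in U$, we also have $\|A_i\|\le\max_j|G_{ij}|\,\|G_i\|_4^2\le o(1)\|G_i\|_4$. It follows that

$$\|G_{UM'}\|=o(1),\qquad\|G_{iM'}\|_4\le o(1)\|G_i\|_4\quad(i\in U). \tag{19}$$

The $d$ singular values of $X=G_{UU'}$ are therefore $1-o(1)$, and $\dim\ker X=p-q$. For $w\in\ker H$, (18) and (19) give

$$\|Xw_{U'}\|=\|G_{UM'}w_{M'}\|\le o(1)\|w_{U'}\| .$$

The restrictions $w_{U'}$ also form a space of dimension $p-q$. Its projector thus differs from the projector onto $\ker X$ by $o(1)$ in operator norm. By (18), its diagonal entries are at most $\beta/\gamma$. Consequently,

$$\|y_j\|^2=1-o(1)\quad\text{for }y_j=G_Ue_j,\ j\in U'.$$

Now use (5) on the coordinates in $U$, where the multiplier is $S'=A_UG_U^T$. For $i\in U$ and $j\in U'$, the direction $e_iy_j^T-y_je_i^T$ gives

$$3W_{ij}(\|y_j\|^2-P_{ij})^2\le S'_{ii}+y_j^TS'y_j-2G_{ij}e_i^TS'y_j .$$

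Multiply by $P_{ij}$ and sum over $U\times U'$. Put $F'=\mathrm{Tr}\,S'=\sum_{i\in U}\sum_j\kappa_jP_{ij}^2>0$. By (19), the left side sums to $(3-o(1))F'$. The three terms on the right are bounded as follows.

- The first sums to at most $F'$.
- The second sums to at most the trace of the positive part of $S'$. Any two eigenvalues have a nonnegative sum, so a negative eigenvalue has magnitude at most $F'/(d-2)$. Since $d\ge4$, this term is at most $\frac32F'$.
- The third sums to at most $2R\|A_U\|_F\|S'\|_F\le2R\|A_U\|_F^2=o(1)F'$.

We obtain $3\le\frac52+o(1)$, which is false for small $\beta$. □

**Theorem 4.** *For all $R\ge1$ and $0<\varepsilon<\frac12$, there are $\alpha>0$ and $p_0$ with the following property. Let $H$ have independent standard Gaussian entries, with $q\le p\le(1+\alpha)q$ and $p\ge p_0$. Assume that $m=0$, $\mathrm{Cov}(n)\preceq\alpha HH^T$, and the kurtosis ratio is at most $R$. Then, with probability at least $1-e^{-\alpha p}$, every second-order point has at least $q-\varepsilon p$ outputs that each draw a fraction at least $1-\varepsilon$ of their power from one source. These sources are distinct.*

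**Proof:** Put $t=\frac14(\varepsilon^3/32)^{1/2}$, $\gamma=t^2$ and $k=\lceil\varepsilon p\rceil$. Take $\beta$ from Theorem 3 and require $\alpha\le\min(\beta,\frac1{16})$. It suffices to verify (18), and we may assume $h=p-q\ge1$.

The kernel of $H$ is distributed as the range of a $p\times h$ standard Gaussian matrix $Y$. We use three events.

- The singular values of $Y$ lie in $[\sqrt p/2,2\sqrt p]$, except with probability $2e^{-p/32}$ [16, Corollary 5.35].
- Every row of $Y$ has squared norm at most $\beta p/4$, except with probability $p\,2^{h/2}e^{-\beta p/16}$, by the exponential Markov inequality.
- Fix a $t$-net of the unit sphere of $\mathbb R^h$ with at most $(3/t)^h$ points. For every $a$ in the net, at most $\varepsilon p/2$ coordinates of $Ya$ have magnitude below $\varepsilon/4$. By Hoeffding's inequality, this fails with probability at most $(3/t)^he^{-\varepsilon^2p/8}$.

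The first two events give the first condition in (18). On the third, $\|(Ya)_J\|\ge4t\sqrt p$ for all net points $a$ and all $|J|\ge k$. Since $\|Y\|\le2\sqrt p$, every unit vector $a$ then satisfies

$$\|(Ya)_J\|\ge2t\sqrt p\ge t\|Ya\| .$$

This is the second condition. As $h\le\alpha p$, the three failure probabilities sum to at most $e^{-\alpha p}$ when $\alpha$ is small and $p$ is large. □
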